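# Absorbing Nonlinear Feature Evolution with Shift-Invariant Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

When old features are replaced by new ones, Xing et al. (2025) learn a shift-invariant kernel on the new features by minimizing its Kernel Ortho-Mapping (KOM) discrepancy from the old kernel. We ask which smooth relationships between the raw features make this minimum zero. The answer depends sharply on the old kernel. For the Gaussian kernel, the minimum is zero exactly when the old features are an affine function of the new ones. Arbitrarily small perturbations destroy this, however many new features there are. For the Laplacian kernel, the minimum is zero on an open set of nonlinear maps from $d$ old features to $3d-1$ new features, and $3d-1$ is optimal for infinitely many $d$. As a consequence, finitely many random cosine sensors almost surely reproduce the Laplacian kernel exactly, while no finite number of them reproduces the Gaussian kernel.

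## 1. Introduction

A learning system often outlives the sensors that feed it, and the replacements may respond to the environment in a different, nonlinear way. Feature evolvable learning aims to carry a model across such a change. Hou et al. (2017) recover the old features from the new ones by a linear map. Xing et al. (2025) move to kernel feature spaces. They keep the old kernel fixed and learn the spectral density of a new shift-invariant kernel by minimizing the KOM discrepancy.

Their guarantees are stated in terms of the discrepancy that remains after this step. This leaves a basic question: *which changes of the raw features can the learned kernel absorb?* A spectral density has infinitely many parameters, but a shift-invariant kernel sees only differences of feature vectors. It is therefore unclear whether it can undo anything that a linear map cannot.

We study this question for the kernels $\exp(-\|x-x'\|^\alpha/\sigma^\alpha)$ and obtain the following results.

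- The Gaussian kernel ($\alpha=2$) is rigid. Zero discrepancy forces the old features to be affine in the new ones. Every smooth relationship of this kind has a perturbation of size $t$ whose optimal discrepancy is $t^{1+o(1)}$.

- Every kernel with $\alpha<2$ is flexible. We give a necessary condition for zero discrepancy that involves only the Jacobian of the relationship. A nondegenerate form of it is sufficient at small bandwidths, even after perturbation.

- For $\alpha<2$ and every bandwidth, an open set of relationships is absorbed with $3d-1$ new features. A topological obstruction shows that this number is optimal for $d=1,3,5,9,17,\dots$

Section 2 fixes the setting. Sections 3 and 4 treat the Gaussian and the Laplacian case, and Section 5 lists what remains open. All proofs are in the appendices.

## 2. Preliminaries

**Shift-invariant kernels.** We write $x\in\mathbb R^d$ for the old features and $z\in\mathbb R^m$ for the new ones. The old kernel is $k(x-x')$, where

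$$k(v)=k_{\alpha,\sigma}(v)=\exp(-\|v\|^\alpha/\sigma^\alpha),\qquad 0<\alpha\le2,\quad \sigma>0,$$

and $\|\cdot\|$ is the Euclidean norm. The Laplacian kernel is the case $\alpha=1$. The new kernel is $\kappa(z-z')$ with $\kappa$ in

$$\mathcal S_m=\Big\{z\mapsto\int e^{i\langle u,z\rangle}\,dp(u)\ :\ p\text{ a symmetric probability measure on }\mathbb R^m\Big\}.$$

We call $p$ the spectral measure of $\kappa$.

**KOM discrepancy.** Realize the feature mappings $\varphi^{[1]}$ of $k$ and $\varphi^{[2]}$ of $\kappa$ in one separable Hilbert space, each spanning a subspace of infinite codimension. For a distribution $\mathcal D$ of $(x,z)$, the discrepancy of Xing et al. (2025) is

$$\mathcal E(\mathcal D,k,\kappa)=\inf_{U\text{ unitary}}\Big(\mathbb E_{\mathcal D}\big\|U\varphi^{[1]}(x)-\varphi^{[2]}(z)\big\|^2\Big)^{1/2}.$$

**Relationships.** Let $\Omega$ be the closed unit ball of $\mathbb R^d$. A *relationship* is a map $F:\Omega\to\mathbb R^m$ that extends to a $C^\infty$ map on $\mathbb R^d$. Let $\mathcal D_F$ be the law of $(x,F(x))$ for $x$ uniform on $\Omega$. The population value of the kernel learning problem in Xing et al. (2025, Eqn. (5)) is

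$$\mathcal E^*(F)=\inf_{\kappa\in\mathcal S_m}\mathcal E(\mathcal D_F,k,\kappa).$$

Composing a kernel with a linear map preserves shift invariance. Hence, for every matrix $A$ and vector $b$,

$$\mathcal E^*(F)\le\mathcal E^*(AF+b).\tag{1}$$

**Definition 2.1.** A relationship $F$ is *absorbed* if $\mathcal E^*(F)=0$. It is *robustly absorbed* if, for some integer $q$ and some $\delta>0$, every relationship $G$ with $\|G-F\|_{C^q(\Omega)}\le\delta$ is absorbed.

**Lemma 2.2.** *A relationship $F$ is absorbed if and only if some $\kappa\in\mathcal S_m$ satisfies*

$$\kappa\big(F(x)-F(x')\big)=k(x-x')\qquad\text{for all }x,x'\in\Omega.\tag{2}$$

Appendix A proves this by showing that spectral mass cannot escape to infinity. Under (2), the two Gram matrices agree on every sample. The optimal regularized classifiers on the two feature spaces then make identical predictions, whatever the labels.

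Throughout, $DF$ is the Jacobian of $F$ and $e_a$ is the $a$-th coordinate vector. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3. On the Rigidity of the Gaussian Kernel

Our first result needs no smoothness, and it allows the new features to be random given the old ones.

**Theorem 3.1.** *Let $\alpha=2$, and let $\mathcal D$ be any distribution on $\mathbb R^d\times\mathbb R^m$ under which $x$ has a density. Some $\kappa\in\mathcal S_m$ has $\mathcal E(\mathcal D,k,\kappa)=0$ if and only if $x=Az+b$ almost surely for some $A$ and $b$. In particular, a relationship is absorbed if and only if it has an affine left inverse.*

Thus learning the whole spectral measure gives exact transfer only where the linear recovery of Hou et al. (2017), with an intercept, is already exact.

The proof is in Appendix B.1. The ortho-mapping extends each Fourier feature of the new kernel to a zero-free entire function of the old features, and a growth bound forces its phase to be affine. This use of zero-free entire functions follows the pattern of Hudson's (1974) theorem on Wigner functions.

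We next measure the cost of a small perturbation.

**Theorem 3.2.** *Let $\alpha=2$. For every $m$ and every relationship $F:\Omega\to\mathbb R^m$, there is a polynomial vector field $h$ such that $F_t=F+t\,DF\,h$ satisfies, for each $\gamma>0$,*

$$\mathcal E^*(F_t)\ge t^{1+\gamma}\qquad\text{for all sufficiently small }t>0.$$

*If $F$ is absorbed, then also $\mathcal E^*(F_t)\le Ct$. No relationship is robustly absorbed.*

The upper bound comes from leaving the kernel unchanged, so relearning the kernel does not improve the exponent. Appendix B.2 derives the lower bound by showing that a small discrepancy makes $F_t$ nearly isometric for some Mahalanobis metric.

## 4. On the Flexibility of the Laplacian Kernel

In this section $0<\alpha<2$.

### 4.1. Characterizing Absorption via the Jacobian

A *gauge* is a continuous function $\Psi:\mathbb R^m\to[0,\infty)$ with $\Psi(sz)=|s|^\alpha\Psi(z)$ for all real $s$ and with $e^{-\Psi}\in\mathcal S_m$. It is *nondegenerate* if it is smooth away from $0$ and $\Psi-c\|\cdot\|^\alpha$ is a gauge for some $c>0$. The basic example is $\|z\|^\alpha$.

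A shift-invariant kernel sees a pair of instances through the chord $F(x)-F(x')$. To include infinitesimal chords, write $x=\bar x+r\theta/2$ and $x'=\bar x-r\theta/2$, with $\theta\in S^{d-1}$ and $r\in\mathbb R$. Let $M$ be the compact set of triples $(\bar x,\theta,r)$ for which $x,x'\in\Omega$. Put

$$L_F(\bar x,\theta,r)=\int_{-1/2}^{1/2}DF(\bar x+sr\theta)\,\theta\,ds,\qquad \Phi_F=\Big(\frac{L_F}{\|L_F\|},\ r\|L_F\|\Big)\in\mathbb R^{m+1}.$$

Then $F(x)-F(x')=rL_F$, so $\Phi_F$ records the direction and the signed length of the chord.

**Definition 4.1.** A relationship $F$ is *chord-regular* if $L_F\ne0$ on $M$, the map $\Phi_F$ is injective on $M$, and its differential is injective at every point of $M$.

**Theorem 4.2.** *Consider the condition*

$$\Psi\big(DF(x)v\big)=\|v\|^\alpha\qquad\text{for all }v\in\mathbb R^d.\tag{3}$$

*(i) If $F$ is absorbed at some bandwidth, then some gauge satisfies (3) for all $x\in\Omega$.*

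*(ii) Suppose that $F$ is chord-regular and that a nondegenerate gauge satisfies (3) for all $x$ in a neighborhood of $\Omega$. Then there are $\delta,\sigma_0>0$ such that every relationship $G$ with $\|G-F\|_{C^{m+3}(\Omega)}\le\delta$ is absorbed at every bandwidth $\sigma\le\sigma_0$.*

Appendix C.1 contains the proof. For (ii), we prescribe $\kappa$ on the chords of $G$ and extend it to $\mathbb R^m$ as a small correction of a stable kernel. The Fourier transform of the correction decays like $\|u\|^{-m-\alpha}$. The stable density has exactly this decay, so the sum stays nonnegative. This last step fails at $\alpha=2$.

### 4.2. The Number of New Features

A bilinear map $B$ is *nonsingular* if $B(v,w)=0$ implies $v=0$ or $w=0$. Let $s(d)\ge d$ be the least $s$ for which a nonsingular symmetric bilinear map $\mathbb R^d\times\mathbb R^d\to\mathbb R^s$ exists.

**Theorem 4.3.** *Fix $\alpha<2$ and $\sigma>0$. Let $m^*$ be the least $m$ for which some relationship $\Omega\to\mathbb R^m$ is robustly absorbed. Then*

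$$d+s(d)\le m^*\le 3d-1.$$

*In particular, $m^*=3d-1$ if $d=1$ or $d=2^j+1$ with $j\ge1$.*

For example, three old sensors can be replaced robustly by eight new ones, but not by seven. For the Gaussian kernel, Theorem 3.2 shows that no number suffices.

We prove the theorem in Appendix C.2. The upper bound bends $\mathbb R^d$ isometrically in $2d-1$ directions. The lower bound perturbs a relationship until two pairs at different distances have the same chord.

The new features need not be designed for the purpose, and they need not be linearly informative.

**Corollary 4.4.** *Let $g_1,g_2,\dots$ be smooth functions whose span is dense in $C^q(\Omega)$ for every $q$. For each $\alpha<2$ and $\sigma>0$, the relationship $(g_1,\dots,g_m)$ is robustly absorbed for all large $m$.*

*This applies almost surely to $g_l(x)=\cos(\langle w_l,x\rangle+b_l)$, with independent $w_l\sim\mathcal N(0,I_d)$ and $b_l$ uniform on $[0,2\pi]$. For $\alpha=2$, no finite family of such cosines is absorbed.*

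**Corollary 4.5.** *For every $\eta>0$ there is a relationship $F:\Omega\to\mathbb R^{4d+16d^2}$ with*

$$\min_{A,b}\ \mathbb E\|x-AF(x)-b\|^2\ge(1-\eta)\,\mathbb E\|x\|^2$$

*that is robustly absorbed, for each $\alpha<2$, at all sufficiently small bandwidths.*

Here linear recovery explains an arbitrarily small fraction of the variance, while the learned kernel transfers the model exactly. Both corollaries are proved in Appendix C.3.

**Relation to previous studies**

The closest statistical work concerns deformations of random fields. Perrin & Meiring (1999) prove identifiability for bijective deformations in a fixed dimension with isotropic variograms. Theorem 3.1 concerns one old kernel, but it allows any number of new features, any joint law with a density for $x$, and any shift-invariant new kernel. Perrin & Meiring (2003) and Bornn et al. (2012) append chosen coordinates to make a covariance stationary. In our problem the old coordinates are gone, the relationship is given, and the kernel must be positive definite on all of $\mathbb R^m$.

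On the geometric side, Burago & Ivanov (1993) obtain isometric embeddings by fitting the ambient norm to the embedding, an infinitesimal analogue of Theorem 4.2(ii). Harrison (2020) relates immersions without parallel tangent lines to nonsingular symmetric bilinear maps, and the dimension $3d-1$ already appears there. The link between such maps and projective spaces is due to Hopf (1940). Our problem also requires an isometry and a positive definite extension from all finite chords.

## 5. Conclusion

Learning a shift-invariant kernel by the KOM discrepancy absorbs open sets of nonlinear feature changes when the old kernel is Laplacian. When it is Gaussian, only affinely invertible changes are absorbed.

These results concern the population problem with unrestricted spectral measures. They do not bound the number of samples or Fourier features needed to approach the optimum, and the constants $\delta$ and $\sigma_0$ are not explicit. They also do not exclude a small positive Gaussian discrepancy. The exact value of $m^*$ remains open for the other values of $d$, starting with $m^*\in\{4,5\}$ for $d=2$.

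## A. Proof of Lemma 2.2

All feature vectors have norm one. For every unitary $U$, therefore,

$$|k(x-x')-\kappa(z-z')|\le\|U\varphi^{[1]}(x)-\varphi^{[2]}(z)\|+\|U\varphi^{[1]}(x')-\varphi^{[2]}(z')\|,$$

and so

$$\|k(x-x')-\kappa(z-z')\|_{L^2(\mathcal D\times\mathcal D)}\le2\,\mathcal E(\mathcal D,k,\kappa).\tag{4}$$

In particular, constant maps have $\mathcal E^*>0$. For nonconstant $F$, (1) allows us to replace $\mathbb R^m$ by the affine span of $F(\Omega)$. We call $F$ *spanning* once this is done.

**Lemma A.1.** *Let $F$ be spanning. Let $j=1$ if $\alpha<2$, and let $j\ge1$ be any integer if $\alpha=2$. There are $C,\delta>0$ with the following property. If $\|G-F\|_{C^2(\Omega)}\le\delta$ and $\mathcal E(\mathcal D_G,k,\kappa)\le\epsilon$, then the spectral measure of $\kappa$ satisfies*

$$p(\|u\|\ge\Lambda)\le C(\epsilon^2+\Lambda^{-j\alpha})\qquad\text{for all }\Lambda>0.$$

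*Proof.* Write $\Delta_vf(x)=\sum_{l=0}^j(-1)^l\binom jl f(x+lv)$ and $f_u=e^{i\langle u,G\rangle}$. If $\mu$ is the spectral measure of $k$, then

$$\|\Delta_v\varphi^{[1]}(x)\|^2=\int|1-e^{i\langle\omega,v\rangle}|^{2j}\,d\mu(\omega)\le C\|v\|^{j\alpha}.$$

Indeed, the integral equals $2-2k(v)$ when $j=1$, and $\mu$ has all moments when $\alpha=2$. Let $\Omega_v=\{x:\ x,\,x+jv\in\Omega\}$. The triangle inequality in $L^2$ gives

$$\int\!\!\int_{\Omega_v}|\Delta_vf_u(x)|^2\,dx\,dp(u)=\int_{\Omega_v}\|\Delta_v(\varphi^{[2]}\circ G)(x)\|^2dx\le C(\epsilon^2+\|v\|^{j\alpha}).\tag{5}$$

For $u\neq0$, the function $\langle u,F\rangle$ is nonconstant. By compactness of the unit sphere, there is $c>0$ with the following property for small $\delta$: each $u\ne0$ admits an index $a$ and a ball of radius $2c$ in $\Omega$ on which $|\partial_a\langle u,G\rangle|\ge c\|u\|$.

Let $x$ lie in the concentric ball of radius $c$, and let $0<\tau\le c/j$. One integration by parts gives

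$$\Big|\frac1\tau\int_0^\tau f_u(x+lse_a)\,ds\Big|\le\frac{C_1}{\tau\|u\|}\qquad(1\le l\le j).$$

Take $\tau=2^{j+1}C_1/\Lambda$. We may assume $\tau\le c/j$, because the claim is trivial for bounded $\Lambda$. The term $l=0$ has modulus one, so for $\|u\|\ge\Lambda$ we get

$$\frac1\tau\int_0^\tau|\Delta_{se_a}f_u(x)|^2ds\ge\Big|\frac1\tau\int_0^\tau\Delta_{se_a}f_u(x)\,ds\Big|^2\ge\frac14.$$

Averaging (5) over $v=se_a$ with $s\in[0,\tau]$, and summing over $a$, proves the lemma. ∎

***Proof of Lemma 2.2.*** Under (2), the map $\varphi^{[1]}(x)\mapsto\varphi^{[2]}(F(x))$ preserves inner products and extends to a unitary operator. Hence $\mathcal E^*(F)=0$.

Conversely, let $F$ be spanning and suppose that $\mathcal E(\mathcal D_F,k,\kappa_n)\to0$. The spectral measures are tight by Lemma A.1, so a subsequence of $\kappa_n$ converges pointwise to some $\kappa\in\mathcal S_m$. By (4) and bounded convergence, (2) holds almost everywhere. By continuity it holds everywhere. ∎

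## B. Proofs for the Gaussian Kernel

### B.1. Proof of Theorem 3.1

If $x=Az+b$, take $\kappa(z)=k(Az)$. For the converse, rescale $x$ so that $k$ has spectral measure $\mu=\mathcal N(0,I_d)$. Let $S$ be the support of $\mathcal D$. By (4) and continuity, $k(x-x')=\kappa(z-z')$ on $S\times S$.

*Step 1: entire extensions.* For $\zeta\in\mathbb C^d$, put $E_\zeta(\omega)=e^{i\omega^\top\zeta}$. The functions $E_x$ with $(x,z)\in S$ span a dense subspace of the complex space $L^2(\mu)$. Indeed, if $g$ is orthogonal to them, then the Fourier transform of $\bar g\mu$ is entire and vanishes on a subset of $\mathbb R^d$ of positive measure, so $g=0$.

The kernel identity therefore gives an isometry $V:L^2(\mu)\to L^2(p)$ with $VE_x=e^{i\langle\cdot,z\rangle}$ for $(x,z)\in S$. Using multi-indices $\beta$, define

$$f_u(\zeta)=\sum_\beta\frac{(i\zeta)^\beta}{\beta!}\,(V\omega^\beta)(u).$$

We have $\sum_\beta R^{|\beta|}\|\omega^\beta\|_{L^2(\mu)}/\beta!<\infty$ for every $R$. Hence $f_u$ is entire for $p$-almost every $u$, and $u\mapsto f_u(\zeta)$ represents $VE_\zeta$. In particular,

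$$\int|f_u(\zeta)|^2\,dp(u)=e^{2\|\operatorname{Im}\zeta\|^2}.$$

By Fubini's theorem and continuity, almost every $u$ satisfies both

$$f_u(x)=e^{i\langle u,z\rangle}\quad\text{for all }(x,z)\in S\tag{6}$$

and

$$\int_{\mathbb C^d}|f_u(\zeta)|^2e^{-2\|\operatorname{Im}\zeta\|^2}(1+\|\zeta\|)^{-2d-1}\,d\zeta<\infty.\tag{7}$$

*Step 2: the phases are affine.* Fix such a $u$. By (6), the identity $f_u(\zeta)\overline{f_u(\bar\zeta)}=1$ holds on a subset of $\mathbb R^d$ of positive measure, and hence on $\mathbb C^d$. So $f_u=e^{ig}$, where $g$ is entire and real on $\mathbb R^d$. From (7) and the sub-mean value inequality on unit balls,

$$-\operatorname{Im}g(\zeta)\le C_u+(1+\|\operatorname{Im}\zeta\|)^2+(d+1)\ln(2+\|\zeta\|).\tag{8}$$

The Borel–Carathéodory inequality, applied on complex lines through $0$, shows that $g$ is a polynomial of degree at most two. Thus $g(\zeta)=g(0)+\omega(u)^\top\zeta+\zeta^\top Q\zeta$, with real coefficients and $Q$ symmetric.

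At $\zeta=\xi+iv$, the left side of (8) is $-\omega(u)^\top v-2\xi^\top Qv$. For fixed $v$, the right side grows only logarithmically in $\xi$. Hence $Q=0$. Since $V$ is an isometry,

$$\int e^{i\langle\omega(u),v\rangle}dp(u)=\int f_u(v)\overline{f_u(0)}\,dp(u)=k(v)\qquad(v\in\mathbb R^d).$$

So $\omega(u)$ has law $\mu$ when $u$ has law $p$.

*Step 3: removing multiples of $2\pi$.* Consider

$$H=\big\{(u,\omega):\ \langle u,z-z'\rangle-\langle\omega,x-x'\rangle\in2\pi\mathbb Z\ \text{ for all }(x,z),(x',z')\in S\big\}.$$

This is a closed subgroup of $\mathbb R^{m+d}$, so it is a countable union of cosets of a linear subspace $H_0\subseteq H$. By (6), it contains $(u,\omega(u))$ for almost every $u$.

Countably many proper affine subspaces of $\mathbb R^d$ have total $\mu$-measure zero. Therefore $H_0$ projects onto $\mathbb R^d$, and we can choose $(u_a,e_a)\in H_0$ for each $a\le d$. Every real multiple of this vector lies in $H$, which forces $\langle u_a,z-z'\rangle=x_a-x'_a$ on $S\times S$. Thus $x=Az+b$ on $S$.

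The last assertion of the theorem follows from Lemma 2.2. ∎

### B.2. Proof of Theorem 3.2

If $F$ is absorbed, then $AF(x)+b=x$ and $AF_t(x)+b=x+th(x)$. The Gaussian feature mapping is Lipschitz, so the choice $\kappa=k(A\,\cdot)$ gives $\mathcal E^*(F_t)\le Ct$.

For the lower bound, constant $F$ is covered by (4). Otherwise we may take $F$ spanning, since $F_t$ has values in the affine span of $F(\Omega)$. The space of matrix-valued functions

$$\mathcal L=\{DF^\top Q\,DF:\ Q\in\mathbb R^{m\times m}\text{ symmetric}\}$$

is finite-dimensional. Hence $h(x)=x_1^ne_1$ satisfies $Dh+Dh^\top\notin\mathcal L$ for some $n\ge1$. Fix this $h$.

Suppose that $\mathcal E^*(F_t)<\epsilon:=t^{1+\gamma}$ along a sequence $t\to0$. Fix $j$ with $(1+\gamma)(1-(d+3)/j)>1$. For each $t$, take a kernel with discrepancy at most $\epsilon$, and let $p'$ be the restriction of its spectral measure to $\{\|u\|<\epsilon^{-1/j}\}$.

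Lemma A.1 gives $p(\|u\|\ge\Lambda)\le C\Lambda^{-2j}$ for $\Lambda\le\epsilon^{-1/j}$. So $p'$ has mass at least $1-C\epsilon^2$, and $\int\|u\|^jdp'\le C$. Together with (4), this shows that

$$R(x,x')=k(x-x')-\int e^{i\langle u,F_t(x)-F_t(x')\rangle}dp'(u)$$

satisfies $\|R\|_{L^2(\Omega^2)}\le C\epsilon$ and $\|R\|_{C^j(\Omega^2)}\le C$. Sobolev embedding and interpolation on the convex body $\Omega^2\subset\mathbb R^{2d}$ (Adams & Fournier, 2003, Theorems 4.12 and 5.2) give

$$\|R\|_{C^2}\le C\|R\|_{H^{d+3}}\le C\|R\|_{L^2}^{1-(d+3)/j}\|R\|_{H^j}^{(d+3)/j}=o(t).$$

Differentiate $R$ once in $x$ and once in $x'$, and set $x=x'$. With $Q_t=\frac{\sigma^2}2\int uu^\top dp'\succeq0$, we obtain

$$DF_t^\top Q_t\,DF_t=I_d+o(t)\qquad\text{uniformly on }\Omega.\tag{9}$$

Since $F$ is spanning, $\int_\Omega DF\,DF^\top dx$ is positive definite. Integrating the trace of (9) therefore shows that $Q_t$ is bounded. Pass to a subsequence with $Q_t\to Q_0$. Then $DF^\top Q_0DF=I_d$ on $\Omega$.

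Write $\partial_h=\sum_ah_a\partial_a$. We have $DF_t=DF+t(DF\,Dh+\partial_hDF)$ and $\partial_h(DF^\top Q_0DF)=0$. Expanding (9) now gives

$$Dh+Dh^\top=DF^\top\,\frac{Q_0-Q_t}{t}\,DF+o(1)$$

uniformly on $\Omega$. The space $\mathcal L$ is closed, so this contradicts the choice of $h$. ∎

## C. Proofs for the Laplacian Kernel

We use two standard facts about smooth maps.

- There is a linear extension operator from $C^\infty(\Omega)$ to $C^\infty(\mathbb R^d)$ that is bounded in every $C^q$ norm (Seeley, 1964).
- A smooth map that is injective on a compact set, with injective differential there, embeds a neighborhood of that set.

### C.1. Proof of Theorem 4.2

We first record two Fourier estimates, with $\hat f(u)=\int f(z)e^{-i\langle u,z\rangle}dz$.

**Lemma C.1.** *For a nondegenerate gauge $\Psi$, the Fourier transform of $e^{-\Psi}$ is at least $c(1+\|u\|)^{-m-\alpha}$.*

*Proof.* For $0<\alpha<2$, the Fourier transform of $e^{-\|z\|^\alpha}$ is continuous, positive, and asymptotic to a positive multiple of $\|u\|^{-m-\alpha}$ (Blumenthal & Getoor, 1960). This proves the bound for $e^{-c\|z\|^\alpha}$. The transform of $e^{-\Psi}$ is the convolution of the latter's transform with a probability measure. That measure gives mass at least $1/2$ to some ball, so the bound persists with a smaller constant. ∎

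**Lemma C.2.** *Let $n=m+2$. Let $R$ be $C^n$ on $\mathbb R^m\setminus\{0\}$, with*

$$|\partial^\beta R(z)|\le\eta\,\|z\|^{\alpha-|\beta|}e^{-c\|z\|^\alpha}\qquad(|\beta|\le n).$$

*Then $|\hat R(u)|\le C\eta(1+\|u\|)^{-m-\alpha}$, where $C$ depends only on $m$, $\alpha$ and $c$.*

*Proof.* For $\|u\|\le1$, use $\|R\|_{L^1}\le C\eta$. For $\|u\|>1$, take a smooth cutoff $\chi$ that equals one on the unit ball and vanishes outside the ball of radius two. The function $\chi(\|u\|z)R(z)$ has $L^1$ norm at most $C\eta\|u\|^{-m-\alpha}$.

The remaining part of $R$ is supported in $\{\|z\|\ge1/\|u\|\}$, and its derivatives of order $n$ are at most $C\eta\|z\|^{\alpha-n}$. After $n$ integrations by parts in the direction of $u$, its contribution is at most

$$C\eta\|u\|^{-n}\int_{\|z\|\ge1/\|u\|}\|z\|^{\alpha-n}dz\le C\eta\|u\|^{-m-\alpha}.\qquad∎$$

***Proof of Theorem 4.2(i).*** We may take $F$ spanning, since a gauge on a subspace extends by orthogonal projection. Let $\kappa$ satisfy (2). Lemma A.1 with $\epsilon=0$ gives

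$$1-\kappa(z)\le\int\min\{2,\|u\|^2\|z\|^2\}\,dp(u)\le C\|z\|^\alpha.$$

For $t>0$, put $\Psi_t(z)=\sigma^\alpha t^{-\alpha}(1-\kappa(tz))$. The function $\sqrt{2-2\kappa(z-z')}$ is a distance between feature vectors, so

$$\big|\sqrt{\Psi_t(z)}-\sqrt{\Psi_t(z')}\big|\le\sqrt{\Psi_t(z-z')}\le C\|z-z'\|^{\alpha/2}.\tag{10}$$

For $x$ in the interior of $\Omega$, (2) gives $\Psi_t\big((F(x+tv)-F(x))/t\big)\to\|v\|^\alpha$ as $t\to0$. By (10), also $\Psi_t(DF(x)v)\to\|v\|^\alpha$.

By (10) and the Arzelà–Ascoli theorem, the averages $T^{-1}\int_0^T\Psi_{e^{-s}}\,ds$ converge locally uniformly along some sequence $T\to\infty$. The limit $\Psi$ is even and continuous, and it satisfies (3) on $\Omega$. It is homogeneous of degree $\alpha$, because $\Psi_t(az)=a^\alpha\Psi_{at}(z)$ for $a>0$, and shifting $[0,T]$ by $\ln a$ does not affect the limit.

Each average has the form $\int(1-\cos\langle u,z\rangle)\,d\nu(u)$ with $\nu$ finite, so it is the exponent of a symmetric compound Poisson law. Lévy's continuity theorem gives $e^{-\Psi}\in\mathcal S_m$. ∎

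***Proof of Theorem 4.2(ii).*** Put $n=m+2$. Constants below do not depend on $G$, $\delta$ or $\sigma$. Extend $G-F$ to $\mathbb R^d$ with $C^{n+1}$ norm at most $C\delta$.

*Step 1: extension from the chords.* Choose a relatively compact open neighborhood $W$ of $M$ so small that, on a neighborhood of its closure, $L_F\neq0$, the map $\Phi_F$ is an embedding, and (3) holds at every midpoint $\bar x$.

A tubular neighborhood $O\subset\mathbb R^{m+1}$ of $\Phi_F(W)$ gives a smooth map $\pi:O\to W$ with $\pi\circ\Phi_F=\mathrm{id}$. Fix $\chi\in C_c^\infty(O)$ equal to one on $\Phi_F(M)$. For a function $f$ on $W$, put $\mathsf Ef=\chi\cdot(f\circ\pi)$, extended by zero. Then $\mathsf E$ is bounded from $C^n(W)$ to $C^n(\mathbb R^{m+1})$, and $(\mathsf Ef)\circ\Phi_F=f$ on $M$.

For small $\delta$, both $L_G-L_F$ and $\Phi_G-\Phi_F$ have $C^n(W)$ norm at most $C\delta$. Hence

$$\Theta=\mathrm{id}+\mathsf E(\Phi_G-\Phi_F)$$

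is a diffeomorphism of $\mathbb R^{m+1}$. It is the identity outside $\operatorname{supp}\chi$, and the derivatives of $\Theta^{-1}$ of orders $1,\dots,n$ are bounded by $C$. Also, $\Theta\circ\Phi_F=\Phi_G$ on $M$. Therefore $\tilde f=(\mathsf Ef)\circ\Theta^{-1}$ satisfies

$$\tilde f\circ\Phi_G=f\ \text{ on }M,\qquad\|\tilde f\|_{C^n}\le C\|f\|_{C^n(W)},\qquad\operatorname{supp}\tilde f\subseteq\operatorname{supp}\chi.\tag{11}$$

*Step 2: correcting the gauge.* Put $\ell_G=-\ln\Psi(L_G)$ on $W$. By (3), $\ell_F$ vanishes at $r=0$, so $\ell_F/r$ is smooth. Define

$$f_0=\ell_G-\ell_F,\qquad f_1=\frac{\ell_F}{r\|L_G\|}.$$

Then $\|f_0\|_{C^n(W)}\le C\delta$ and $\|f_1\|_{C^n(W)}\le C$. For $z\ne0$, set

$$\psi(z)=\tilde f_0\Big(\frac z{\|z\|},\|z\|\Big)+\|z\|\,\tilde f_1\Big(\frac z{\|z\|},\|z\|\Big).$$

The chain rule and the bounded support in (11) give

$$|\partial^\beta\psi(z)|\le C\min\{1,\ \delta+\|z\|\}\,\|z\|^{-|\beta|}\qquad(|\beta|\le n).\tag{12}$$

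Let $x\ne x'$ lie in $\Omega$, and take $r=\|x-x'\|$. The chord $z=G(x)-G(x')=rL_G$ is nonzero, and $(z/\|z\|,\|z\|)=\Phi_G$. By (11), $\psi(z)=f_0+r\|L_G\|f_1=\ell_G$. Consequently

$$\Psi(z)e^{\psi(z)}=r^\alpha\Psi(L_G)e^{\ell_G}=\|x-x'\|^\alpha.\tag{13}$$

*Step 3: positive definiteness.* Write $\psi_\sigma(z)=\psi(\sigma z)$, and define

$$K=\exp(-\Psi e^{\psi_\sigma}),\quad K(0)=1,\qquad\kappa(z)=\tfrac12\big(K(z/\sigma)+K(-z/\sigma)\big).$$

Since $\psi$ is bounded, $K$ is continuous and integrable. Applying (13) to $(x,x')$ and to $(x',x)$ shows that $\kappa$ satisfies (2) for $G$. It remains to prove that $\kappa\in\mathcal S_m$.

Put $\Psi^{(s)}=\Psi e^{s\psi_\sigma}$ for $s\in[0,1]$. Then

$$R:=K-e^{-\Psi}=-\int_0^1\psi_\sigma\,\Psi^{(s)}\exp(-\Psi^{(s)})\,ds.$$

By (12) and the homogeneity of $\Psi$, for $|\beta|\le n$,

$$\Psi^{(s)}\ge c\|z\|^\alpha,\qquad|\partial^\beta\Psi^{(s)}|\le C\|z\|^{\alpha-|\beta|},\qquad|\partial^\beta\psi_\sigma|\le C(\delta+\sigma\|z\|)\|z\|^{-|\beta|}.$$

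Differentiate under the integral, and absorb powers of $1+\|z\|$ into the exponential. This gives

$$|\partial^\beta R(z)|\le C(\delta+\sigma)\|z\|^{\alpha-|\beta|}e^{-c\|z\|^\alpha}.$$

By Lemmas C.1 and C.2, the Fourier transform of the even part of $K$ is at least

$$\big(c-C(\delta+\sigma)\big)(1+\|u\|)^{-m-\alpha}.$$

This is positive when $\delta$ and $\sigma$ are small. Since $\kappa(0)=1$, Fourier inversion gives $\kappa\in\mathcal S_m$. ∎

### C.2. Proof of Theorem 4.3

*Upper bound.* Choose unit vectors $\xi_1,\dots,\xi_{2d-1}\in\mathbb R^d$, any $d$ of which are linearly independent. The same choice is used in real phase retrieval (Balan et al., 2006). A nonzero vector is orthogonal to at most $d-1$ of them, so

$$B(v,w)=\big(\langle\xi_l,v\rangle\langle\xi_l,w\rangle\big)_{l\le2d-1}$$

is nonsingular. Pad $\xi_l$ with zeros, and define $\Gamma_l:\mathbb R^{d+l-1}\to\mathbb R^{d+l}$ by

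$$\Gamma_l(y)=\big(y+(\sin s-s)\xi_l,\ 1-\cos s\big),\qquad s=\langle\xi_l,y\rangle.$$

This map rolls the direction $\xi_l$ onto a circle. Its differential preserves lengths, and $\Gamma_l(y)=(y,s^2/2)+O(\|y\|^3)$. Hence $F_0=\Gamma_{2d-1}\circ\dots\circ\Gamma_1$ maps into $\mathbb R^{3d-1}$, satisfies (3) everywhere with $\Psi=\|\cdot\|^\alpha$, and has the expansion

$$F_0(x)=\big(x,\tfrac12B(x,x)\big)+O(\|x\|^3).$$

At a point $(0,\theta,0)$, we have $L_{F_0}=(\theta,0)$. The derivative of $L_{F_0}$ there in the direction $(\dot x,\dot\theta,\dot r)$ is $(\dot\theta,B(\dot x,\theta))$, which is orthogonal to $L_{F_0}$. So the differential of $\Phi_{F_0}$ is

$$(\dot x,\dot\theta,\dot r)\mapsto\big(\dot\theta,\ B(\dot x,\theta),\ \dot r\big),$$

and this is injective. The map $\Phi_{F_0}$ is also injective on $\{0\}\times S^{d-1}\times\{0\}$, so it embeds a neighborhood of this set. Thus $F_1(x)=F_0(\rho x)/\rho$ is chord-regular for small $\rho>0$. Theorem 4.2(ii) supplies $\delta$ and $\sigma_0$ for $F_1$.

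Given $\sigma$, choose $\tau\in(0,1]$ with $\tau\sigma\le\sigma_0$, and put $F(x)=F_1(\tau x)$. If $G$ is close enough to $F$ in $C^{3d+2}(\Omega)$, then $G(\cdot/\tau)$ extends from $\tau\Omega$ to a relationship $G_1$ within $\delta$ of $F_1$. This $G_1$ is absorbed at bandwidth $\tau\sigma$. Its identity (2) at the points $\tau x$ and $\tau x'$ is the identity (2) for $G$ at bandwidth $\sigma$.

*Lower bound.* Let $F$ be robustly absorbed, and put $J=DF(0)$. By (2), equal chords of an absorbed relationship come from pairs at equal distance.

Suppose that $Jv=0$ for a unit vector $v$. The maps $G_t(x)=F(x)-\langle x,v\rangle(F(tv)-F(0))/t$ tend to $F$ in every $C^q$ norm as $t\to0$. But $G_t(tv)=G_t(0)$, so they are not absorbed. Hence $J$ is injective.

Now suppose that $D^2F(0)(v,w)=J\xi$ for unit vectors $v,w$ and some $\xi$. Choose a small real $\lambda\ne\langle v,\xi\rangle$, and set

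$$x_t=tv+tw-t^2(\xi-\lambda v),\qquad\square_tf=f(x_t)-f(tw)-f(tv)+f(0).$$

For $g(x)=\langle x,v\rangle\langle x,w\rangle$, Taylor's formula gives

$$\square_tF=\lambda t^2Jv+O(t^3),\qquad\square_tg=(1+\langle v,w\rangle^2)t^2+O(t^3).$$

So $G=F-(\square_tF/\square_tg)\,g$ is within $O(|\lambda|+t)$ of $F$ in every $C^q$ norm, and it is absorbed for small $\lambda$ and $t>0$. By construction, $G(x_t)-G(tw)=G(tv)-G(0)$. However, for small $t$,

$$\|x_t-tw\|^2=t^2-2t^3(\langle v,\xi\rangle-\lambda)+O(t^4)\ne\|tv\|^2,$$

which is a contradiction. Therefore $D^2F(0)$ induces a nonsingular symmetric bilinear map into $\mathbb R^m/\operatorname{range}J$, and $m-d\ge s(d)$.

*Equality.* Clearly $s(1)=1$. For $d\ge3$, we recall Hopf's (1940) argument. A nonsingular symmetric map $B$ into $\mathbb R^s$ defines a map $[v]\mapsto B(v,v)/\|B(v,v)\|$ from $\mathbb{RP}^{d-1}$ to $S^{s-1}$. This map is injective because $B(v,v)-a^2B(w,w)=B(v-aw,v+aw)$. It is an immersion because $B(v,\dot v)=aB(v,v)$ forces $\dot v=av$.

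Since $\mathbb{RP}^{d-1}$ is not a sphere, the map misses a point, and so $\mathbb{RP}^{d-1}$ embeds in $\mathbb R^{s-1}$. For $N=2^j$, the space $\mathbb{RP}^N$ has no smooth embedding in $\mathbb R^{2N-1}$ (Milnor & Stasheff, 1974, §11). Hence $s(d)\ge2d-1$ for $d=2^j+1$ with $j\ge1$. ∎

### C.3. Proofs of Corollaries 4.4 and 4.5

***Proof of Corollary 4.4.*** Let $F$ be a robustly absorbed relationship from Theorem 4.3. By density, for all large $m$ there is a matrix $A$ such that $A(g_1,\dots,g_m)^\top$ lies in an open neighborhood of $F$ consisting of absorbed relationships. The same holds for $AG$ whenever $G$ is close to $(g_1,\dots,g_m)$. By (1), every such $G$ is absorbed.

The parameters $(w_l,b_l)$ are almost surely dense in $\mathbb R^d\times[0,2\pi]$. The closed span of the $g_l$ in $C^q(\Omega)$ then contains all functions $\cos(\langle w,x\rangle+b)$ and their derivatives in $w$ at $w=0$. It thus contains all polynomials, which are dense.

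For $\alpha=2$, absorption would express $x_1$ on $\Omega$ as a constant plus a finite combination of cosines, by Theorem 3.1. This identity would extend analytically to $\mathbb R^d$, where only one side is bounded. ∎

***Proof of Corollary 4.5.*** For $\Lambda>0$, define

$$P(x)=\big(\cos\Lambda x_a,\ \sin\Lambda x_a,\ \cos\sqrt2\Lambda x_a,\ \sin\sqrt2\Lambda x_a\big)_{a\le d},\qquad F=\lambda\,(P,\ PP^\top).$$

The map $P$ is an injective immersion with $\|P\|^2=2d$ and $DP^\top DP=3\Lambda^2I_d$. Hence $DF^\top DF=3\lambda^2\Lambda^2(1+4d)I_d$. Choose $\lambda>0$ to make this the identity, so that (3) holds with $\Psi=\|\cdot\|^\alpha$.

We check chord-regularity. With $\bar P=(P(x)+P(x'))/2$, we have

$$L_F=\lambda\big(L_P,\ L_P\bar P^\top+\bar PL_P^\top\big),\qquad L_P\neq0.$$

For $L\ne0$, the linear map $y\mapsto Ly^\top+yL^\top$ is injective. So $\bar P$ is a smooth function of $L_F/\|L_F\|$. The difference $P(x)-P(x')=rL_P$ is also a smooth function of $\Phi_F$. Hence $P(x)$ and $P(x')$ are smooth functions of $\Phi_F$, and $\Phi_F$ determines $\bar x$ and $r\theta$.

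If $r\neq0$, the only remaining ambiguity is $(\theta,r)\mapsto(-\theta,-r)$, and this reverses the direction of $L_F$. If $r=0$, the direction of $L_F=DF(\bar x)\theta$ determines $\theta$. Thus $\Phi_F$ is injective.

Since $P$ is an immersion, a vector $(\dot x,\dot\theta,\dot r)$ in the kernel of the differential of $\Phi_F$ satisfies $\dot x=0$ and $\dot r\theta+r\dot\theta=0$. As $\dot\theta\perp\theta$, we get $\dot r=0$ and $r\dot\theta=0$. If $r=0$, then $DF(\bar x)\dot\theta$ must be parallel to $DF(\bar x)\theta$, so again $\dot\theta=0$. Therefore $F$ is chord-regular, and Theorem 4.2(ii) applies.

Finally, the constants and the coordinates of $F$ lie in the span of the functions $e^{i\Lambda\langle\xi,x\rangle}$, where $\xi$ ranges over a finite set independent of $\Lambda$. By the Riemann–Lebesgue lemma, the Gram matrix of these functions under the uniform law on $\Omega$ tends to the identity as $\Lambda\to\infty$. Their inner products with each $x_a$ tend to zero, where for $\xi=0$ we use $\mathbb Ex_a=0$. So the projection of $x_a$ onto their span tends to zero, and a large $\Lambda$ gives the stated bound. ∎
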